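\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algth}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof of a subgradient method for quasiconvex equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, direct proof of the convergence theorem of Yen and Muu for the normal-subgradient method for quasiconvex equilibrium problems, under the original assumptions. The proof applies one summed inequality with three choices of the reference point and uses semicontinuity along a single sequence. Two examples show the limits of the theorem.
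\end{abstract}

\section{Introduction}

Let $C\subset\R^n$ be nonempty, closed and convex, and let $f:\R^n\times\R^n\to\R\cup\{+\infty\}$ be finite on $C\times C$, with $f(x,x)=0$ for $x\in C$. This paper is concerned with the equilibrium problem
$$
\textnormal{Find } z\in C \textnormal{ such that } f(z,y)\geq 0\quad\forall y\in C. \eqno (EP)
$$
The problem goes back to Nikaido and Isoda \cite{NI} and to Fan \cite{Fan}. It covers minimization, variational inequalities and Nash games, see e.g.\ \cite{Bigi,BO}. For paramonotone bifunctions that are convex in the second variable, a projected subgradient method was analyzed in \cite{SS}. Yen and Muu \cite{YM1} extended it to the quasiconvex case by moving along normals to strict level sets, as is done in quasiconvex minimization \cite{Ki}. Their main result \cite[Theorem 3.7]{YM1} says that the distance from the iterates to the solution set tends to zero, and that the iterates converge to a solution if only finitely many of them are solutions. Its proof takes two lemmas, a proposition and, for the second assertion, four further steps. The central step identifies a cluster point by contradiction, by placing a ball of fixed radius inside infinitely many level sets. The same argument is used for related algorithms in \cite{YM2,YM3}. Another projection method for quasiconvex bifunctions is proposed in \cite{ARB}.

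In this paper we prove the theorem of \cite{YM1} without the ball argument, and without showing first that the distances to each solution converge. We project a fixed solution $z$ onto the hyperplane through the iterate $x^k$ orthogonal to the search direction. The resulting point $y^k$ satisfies $f(x^k,y^k)\geq0$ by the definition of that direction. Along a subsequence, $(x^k,y^k)$ tends to a pair $(\overline{x},z)$. Hence $f(\overline{x},z)\geq 0$, and this forces $\overline{x}$ to be a solution.

The tools are known, and our contribution is the shorter proof assembled from them. Projection onto such a hyperplane is Nesterov's device for estimating objective values \cite[Section 3.2]{Ne}. It is applied to Lipschitz quasiconvex functions in \cite[Lemma 2.4]{YM2} and \cite[Lemma 2]{KL}. Here it serves to identify the limit, and upper semicontinuity suffices. The one-step estimate behind Proposition \ref{prop:sum} is classical \cite{Ki,Sh}, and we derive it as in \cite{YM2,YM3}. Lemma \ref{lem:sign} and the choice of the reference point in part (a) of the theorem come from the proof in \cite{YM1}. The closing tail estimate is a standard one for quasi-Fej\'er sequences, see e.g.\ \cite{Co}. Each of these steps is proved below.

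\section{Quasiconvex functions and their normal subgradients}

Only two definitions are needed.

\begin{defn}
A function $\varphi:\R^n\to\R\cup\{+\infty\}$ is \emph{quasiconvex} if the set $\{y:\varphi(y)<\alpha\}$ is convex for each real $\alpha$.
\end{defn}

\begin{defn}(\cite{GP})
A vector $g\in\R^n$ is a \emph{normal subgradient} of $\varphi$ at $x$ if, for all $y\in\R^n$,
$$
\varphi(y)<\varphi(x)\ \Rightarrow\ \langle g,y-x\rangle<0 .
$$
\end{defn}

Positive multiples of a normal subgradient are again normal subgradients. If $\varphi$ is quasiconvex and upper semicontinuous on $\R^n$, then one exists at every point $x$ where $\varphi$ is finite, by separation of $x$ from the open convex set $\{y:\varphi(y)<\varphi(x)\}$.

As in \cite[Section 3]{YM1}, for $x\in C$ we write $\partial_2^*f(x,x)$ for the set of normal subgradients of $f(x,\cdot)$ at $x$. Since $f(x,x)=0$, the inclusion $g\in\partial_2^*f(x,x)$ means that, for all $y\in\R^n$,
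\begin{equation}\label{eq:normal}
f(x,y)<0\ \Rightarrow\ \langle g,y-x\rangle<0 .
\end{equation}
The Euclidean projection onto $C$ is denoted by $P_C$. We use only its standard property $\|P_C(u)-z\|\leq\|u-z\|$ for $u\in\R^n$ and $z\in C$.

\section{The algorithm and its convergence}

Let $S$ be the solution set of (EP), and put $d(x,S):=\inf_{z\in S}\|x-z\|$. The assumptions and the algorithm are those of \cite{YM1}.

\medskip
\noindent\textbf{Assumptions}
\begin{enumerate}
\item[(A1)] $f$ is jointly upper semicontinuous on an open neighborhood of $C\times C$, and $f(x,\cdot)$ is quasiconvex for each $x\in C$.
\item[(A2)] For all $x,y\in C$ and $z\in S$,
\begin{align*}
f(x,y)\geq0\ &\Rightarrow\ f(y,x)\leq 0 &&\textnormal{(pseudomonotonicity)},\\
f(z,x)=f(x,z)=0\ &\Rightarrow\ x\in S &&\textnormal{(paramonotonicity)}.
\end{align*}
\item[(A3)] $S\neq\emptyset$.
\end{enumerate}

\begin{algth}(The normal-subgradient method \cite{YM1})\label{alg}
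Fix $x^0\in C$ and stepsizes $\alpha_k>0$ with $\sum_k\alpha_k=+\infty$ and $\sum_k\alpha_k^2<+\infty$.

\noindent\textbf{Step $k$} ($k=0,1,\dots$)\textbf{:} Choose $g^k\in\partial_2^*f(x^k,x^k)$, and stop if $g^k=0$. Otherwise rescale it so that $\|g^k\|=1$, set
$$
x^{k+1}=P_C(x^k-\alpha_kg^k),
$$
and stop if $x^{k+1}=x^k$.
\end{algth}

From now on the algorithm is supposed to generate an infinite sequence. We write
$$
t_k(z):=\langle g^k,x^k-z\rangle,\qquad r_m:=\sum_{i=m}^\infty\alpha_i^2,
$$
and note that $r_m\to0$. Assumption (A2) enters only through the following lemma.

\begin{lem}\label{lem:sign}
Assume (A2) and let $z\in S$. If $x\in C$ and $f(x,z)\geq0$, then $x\in S$. Consequently, $t_k(z)>0$ whenever $x^k\notin S$.
\end{lem}

\begin{proof}
Both $f(x,z)$ and $f(z,x)$ are nonnegative. By pseudomonotonicity both vanish, so $x\in S$ by paramonotonicity. Thus $x^k\notin S$ gives $f(x^k,z)<0$, and then $t_k(z)>0$ by (\ref{eq:normal}).
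\end{proof}

\begin{prop}\label{prop:sum}
For $z\in C$ and $k\geq m\geq 0$,
\begin{equation}\label{eq:sum}
\|x^k-z\|^2+2\sum_{i=m}^{k-1}\alpha_it_i(z)\leq\|x^m-z\|^2+r_m .
\end{equation}
\end{prop}

\begin{proof}
Add, for $m\leq i<k$, the inequalities
\[
\|x^{i+1}-z\|^2\leq\|x^i-\alpha_ig^i-z\|^2=\|x^i-z\|^2-2\alpha_it_i(z)+\alpha_i^2 .\qedhere
\]
\end{proof}

We come to the theorem of Yen and Muu.

\begin{thm}\label{thm}
Assume (A1)--(A3), and let $\{x^k\}$ be an infinite sequence generated by Algorithm \ref{alg}.
\begin{itemize}
\item[(a)] If $x^k\in S$ for infinitely many $k$, then $d(x^k,S)\to0$.
\item[(b)] If $x^k\in S$ for only finitely many $k$, then $\{x^k\}$ converges to a point of $S$.
\end{itemize}
\end{thm}

\begin{proof}
(a) For large $k$, let $m=m(k)$ be the last index $m\leq k$ with $x^m\in S$, and take $z=x^m$ in (\ref{eq:sum}). Then $t_m(z)=0$, and $t_i(z)>0$ for $m<i<k$ by Lemma \ref{lem:sign}. Hence $d(x^k,S)^2\leq r_{m(k)}$, which tends to $0$ because $m(k)\to\infty$.

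\medskip
(b) Fix $z\in S$, and $N$ such that $x^k\notin S$ for all $k\geq N$. For these $k$ we have $t_k(z)>0$ by Lemma \ref{lem:sign}. So (\ref{eq:sum}) with $m=N$ shows that $\{x^k\}$ is bounded and that $\sum_{k\geq N}\alpha_kt_k(z)<+\infty$. Since $\sum_k\alpha_k=+\infty$, there is an infinite set $K$ of indices along which $t_k(z)\to0$. After shrinking $K$, we also have $x^k\to\overline{x}\in C$ along $K$.

The point $y^k:=z+t_k(z)g^k$ satisfies $\langle g^k,y^k-x^k\rangle=0$, so $f(x^k,y^k)\geq0$ by (\ref{eq:normal}). Along $K$ we have $(x^k,y^k)\to(\overline{x},z)\in C\times C$. Therefore $f(\overline{x},z)\geq0$ by (A1), and $\overline{x}\in S$ by Lemma \ref{lem:sign}.

The same lemma now gives $t_i(\overline{x})>0$ for $i\geq N$, so (\ref{eq:sum}) applied to $\overline{x}$ yields
$$
\sup_{k\geq m}\|x^k-\overline{x}\|^2\leq\|x^m-\overline{x}\|^2+r_m\qquad\forall m\geq N.
$$
The right-hand side tends to $0$ as $m\to\infty$ in $K$. Thus $x^k\to\overline{x}$.
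\end{proof}

\begin{rem}
The following parts of the proof in \cite{YM1} are no longer needed.
\begin{itemize}
\item[(i)] The lemma on balls inside level sets (Lemma 3.6(a) there), and the contradiction built on it with a negative level and two radii (Step 3). The single inequality $f(x^k,y^k)\geq0$ replaces both.
\item[(ii)] The convergence of $\{\|x^k-z\|\}$ for each $z\in S$ (Step 1), and the convergence lemma for almost decreasing sequences on which it rests.
\item[(iii)] The separate treatment of $\liminf_k t_k(z)$ (Lemma 3.6(b) and Step 2). The instance of (\ref{eq:sum}) that bounds the iterates also supplies the subsequence.
\item[(iv)] The bound on the step length (Lemma 3.4), and the variational characterization of $P_C$ used there and in Proposition 3.5.
\end{itemize}
The proofs for the related algorithms in \cite{YM2,YM3} already avoid (iv), but they keep counterparts of (i)--(iii). This comparison refers to the arXiv versions of \cite{YM1,YM2,YM3}; we have not examined the proof in \cite{ARB}.
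\end{rem}

\begin{rem}
(i) Quasiconvexity was not used in the proof. Its role is to provide the directions $g^k$.

(ii) The star-subdifferential is also defined with ``$\leq0$'' on the right of (\ref{eq:normal}), as in \cite[Section 2]{YM1}. The theorem remains true for unit vectors $g^k$ from this larger set. Lemma \ref{lem:sign} then gives $t_k(z)\geq0$, which is all that was used. In part (b) one takes $y^k:=z+(t_k(z)+\alpha_k)g^k$. Then $\langle g^k,y^k-x^k\rangle=\alpha_k>0$, so again $f(x^k,y^k)\geq0$, and $y^k\to z$ along $K$.
\end{rem}

\section{Two examples}

The proof above does not depend on this section. The first example shows that the two cases of Theorem \ref{thm} cannot be merged into one statement that $\{x^k\}$ converges. This is so even if $C$ is compact, $f$ is continuous and the algorithm has no choice of direction.

\begin{exa}
Let $C$ be the closed unit disc in $\R^2$, let $J$ be the rotation through a right angle, and put
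$$
f(x,y)=\min\{0,\ 1+\langle Jx,y\rangle\}.
$$
The bifunction is continuous, and $f(x,\cdot)$ is quasiconvex, being a nondecreasing function of a linear form. Since $f=0$ on $C\times C$, we have $S=C$, and (A1)--(A3) hold. If $\|x\|=1$, then $\{y:f(x,y)<0\}$ is the half-plane $\{y:\langle Jx,y\rangle<-1\}$, so $\partial_2^*f(x,x)=\{\lambda Jx:\lambda>0\}$. From any $x^0$ on the unit circle the algorithm therefore produces
$$
x^{k+1}=\frac{x^k-\alpha_kJx^k}{\sqrt{1+\alpha_k^2}} .
$$
Each step is a rotation, always in the same sense, through the angle $\arctan\alpha_k$. These angles tend to $0$ and have infinite sum. Hence, for all admissible stepsizes, every point of the circle is a cluster point of $\{x^k\}$.
\end{exa}

The points $y^k$ in the proof may lie outside $C$, so semicontinuity was used beyond $C\times C$. The second example shows that continuity of the restriction of $f$ to $C\times C$ would not be enough.

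\begin{exa}
Let $C=[0,2]\times\{0\}\subset\R^2$, and put $f(x,y)=y_1-x_1$ for $y\in C$ and $f(x,y)=+\infty$ otherwise. Then $f(x,\cdot)$ is convex, the restriction of $f$ to $C\times C$ is continuous, $S=\{(0,0)\}$, and (A2) holds. Take
$$
x^0=(2,0),\qquad \alpha_k=\frac1{k+1},\qquad g^k=\Bigl(\epsilon_k,\sqrt{1-\epsilon_k^2}\Bigr)\quad\textnormal{with }\epsilon_k=2^{-k-1}.
$$
Each $g^k$ satisfies (\ref{eq:normal}) at every $x\in C$. Since $\sum_k\alpha_k\epsilon_k<1$, induction gives $x_1^{k+1}=x_1^k-\alpha_k\epsilon_k>1$. Thus the algorithm never stops, and $d(x^k,S)>1$ for all $k$.
\end{exa}

\end{document}
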